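# The Stochastic Proximal Polyak Step Size Converges Uniformly in the Regularization Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal Polyak method `ProxSPS` of Schaipp, Gower and Ulbrich minimizes a loss plus $\lambda$ times a regularizer. Its strongly convex guarantees blow up as $\lambda\to0$. We ask whether the method itself deteriorates, and show that for convex losses under interpolation it does not. With its standard step sizes, `ProxSPS` converges almost surely to the entire regularization path, uniformly over $\lambda\ge0$. For exact lower bounds and finite regularizers, interpolation is also necessary for this. We further prove dimension-free rates for Lipschitz, smooth and Hölder-smooth losses. Without tuning, these rates are minimax optimal under every concave source condition, down to $\lambda=0$. Finally, we give a problem in the plane that `ProxSPS` solves in a number of iterations independent of $\lambda$, whereas proximal `SGD` needs $\Omega(\lambda^{-1})$ and `SPS` needs $\Omega(\lambda^{-2})$ iterations, however their step sizes are chosen.

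## 1 Introduction

Consider the family of problems
$$x^\star_\lambda:=\arg\min_{x\in\mathbb R^n}\ \psi_\lambda(x),\qquad \psi_\lambda(x):=f(x)+\lambda r(x),\qquad f(x):=\mathbb E[f(x;S)],\tag{1}$$
where the losses $f(\cdot;s)$ are convex, $r$ is $1$-strongly convex and $\lambda>0$. The curve $\lambda\mapsto x_\lambda^\star$ is the *regularization path*. Given lower bounds $C(s)\le\inf f(\cdot;s)$, Schaipp et al. (2023) solve (1) with
$$x^{k+1}=\arg\min_y\ \max\{f(x^k;S_k)+\langle g_k,y-x^k\rangle,\,C(S_k)\}+\lambda r(y)+\tfrac1{2\alpha_k}\|y-x^k\|^2,\tag{ProxSPS}$$
where $g_k\in\partial f(x^k;S_k)$. Their Corollary 5 uses the step sizes $\alpha_k=\frac2{\lambda(k+1)}$, and so do we.

When many points fit the data exactly, the regularizer decides which of them is selected, however small $\lambda$ is. The known bound on the squared distance to $x^\star_\lambda$, of order $1/(\lambda^2K)$, says nothing in this regime. This raises the question: *can the number of iterations that `ProxSPS` needs to find $x^\star_\lambda$ be bounded independently of $\lambda$?*

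### 1.1 Background and Contributions

**Truncated models.** The stochastic Polyak step size `SPS` (Loizou et al., 2021) is a proximal step on a truncated linear model (Asi & Duchi, 2019; Davis & Drusvyatskiy, 2019). For unregularized problems, Schaipp et al. (2026) quantify how truncation protects against large step sizes. `ProxSPS` truncates only the loss. The guarantees of Schaipp et al. (2023) do not profit from this truncation, since their proofs apply equally to proximal `SGD`.

*Contribution.* Under interpolation, `ProxSPS` converges almost surely and uniformly in $\lambda$ (Theorem 2). We need no smoothness, variance bound or error bound, and we prove a converse.

**Minimum-norm solutions.** At $\lambda=0$, the task is to minimize $r$ over the minimizers of $f$. This can be done by anchoring (Halpern, 1967; Yamada & Ogura, 2004; Colao & Foglia, 2026) or by decaying regularization (Tarrès & Yao, 2014; Kassing et al., 2025). Rates are also known under linear regularity (Nedić, 2011), for linear equations (Griebel & Oswald, 2018) and for linear inclusions (Fercoq et al., 2019).

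*Contribution.* We determine the minimax error as a function of both $\lambda$ and $K$, up to universal constants and for an arbitrary concave source condition. `ProxSPS` attains it without knowing any of the parameters (Theorems 4 and 6).

**Coupled and decoupled regularization.** Schaipp et al. (2023) point out that `ProxSPS` separates the step size of the loss from the shrinkage. Their evidence that this helps is empirical.

*Contribution.* We prove that the gain is unbounded as $\lambda\to0$, even against step sizes chosen with hindsight (Theorem 7).

Section 3 explains why the update has a limit as $\lambda\to0$. Section 4 contains the results, and the longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

We write $(a)_+=\max\{a,0\}$, and set $0/0:=0$, $\infty\cdot0:=0$ and $a/0:=\infty$ for $a>0$. The $\sigma$-algebra generated by $S_0,\dots,S_{k-1}$ is $\mathcal F_k$. Sums over $k$ run from $0$ to $K-1$.

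### 2.2 General assumptions

Subtracting $C(s)$ from $f(\cdot;s)$ changes neither the method nor the solutions, so we take $C(s)=0$. The first two assumptions hold throughout.

**Assumption 1.** The samples $S_0,S_1,\dots$ are i.i.d. Each $f(\cdot;s):\mathbb R^n\to[0,\infty)$ is convex, and $f(x;S)$ is integrable for every $x$. We have $g_k=g(x^k;S_k)$ for a measurable selection $g(x;s)\in\partial f(x;s)$.

**Assumption 2.** The function $r:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, closed and $1$-strongly convex. We start at $x^0=\arg\min r$ and normalize $r(x^0)=0$.

**Assumption 3 (interpolation).** There is $x\in\operatorname{dom}r$ with $f(x)=0$.

Define
$$v(\lambda):=\min_x\ f(x)/\lambda+r(x),\qquad h_\lambda(x):=v(\lambda)-r(x).$$
Under Assumption 3, and only then, we also allow $\lambda=0$. We set $x^\dagger:=x_0^\star:=\arg\min\{r(x):f(x)=0\}$ and $R:=r(x^\dagger)$. After removing a null set, $f(x^\dagger;s)=0$ for all $s$. The definitions give
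$$h_\lambda(x)\le f(x)/\lambda,\qquad\text{and, under Assumption 3,}\qquad v(\lambda)\le v(0)=R.\tag{2}$$

### 2.3 Convex analysis

If $z$ minimizes a $c$-strongly convex function $F$, then $F(y)\ge F(z)+\frac c2\|y-z\|^2$ for all $y$. In particular, $r(y)\ge\frac12\|y-x^0\|^2$.

Every element of $\partial f(z)$ equals $\mathbb E[w(S)]$ for an integrable $w$ with $w(S)\in\partial f(z;S)$ almost surely (Bertsekas, 1973, Prop. 2.2).

## 3 The limit of vanishing regularization

### 3.1 A model-based view point

Dividing the objective of (ProxSPS) by $\lambda$ gives
$$x^{k+1}=\arg\min_y\ \frac1\lambda\big(f(x^k;S_k)+\langle g_k,y-x^k\rangle\big)_++r(y)+\frac{k+1}4\|y-x^k\|^2.\tag{3}$$
We write $x^k_\lambda$ when the dependence on $\lambda$ matters. All values of $\lambda$ use the same samples.

In (3), $1/\lambda$ is the weight of a penalty for leaving a half-space; compare the exact penalty steps of Bertsekas (2011). At $\lambda=0$ the penalty becomes a constraint. The update remains well defined, because $x^\dagger$ satisfies this constraint.

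### 3.2 The special case of $\ell_2$-regularization

For $r=\frac12\|\cdot\|^2$, Lemma 1 of Schaipp et al. (2023) gives
$$x^{k+1}=\frac{k+1}{k+3}\big(x^k-\tau_kg_k\big),\qquad \tau_k=\min\Big\{\frac2{\lambda(k+1)},\ \frac{\big((k+3)f(x^k;S_k)-2\langle g_k,x^k\rangle\big)_+}{(k+1)\|g_k\|^2}\Big\}.$$
Thus $\lambda$ enters only through the cap on $\tau_k$, and the shrinkage survives as $\lambda\to0$. In contrast, proximal `SGD` and `SPS` both have the form
$$x^{k+1}=x^k-\gamma_k(g_k+\lambda x^k),\tag{4}$$
with, respectively,
$$\gamma_k=\frac{\alpha_k}{1+\alpha_k\lambda}\qquad\text{and}\qquad\gamma_k=\min\Big\{\alpha_k,\frac{f(x^k;S_k)+\lambda r(x^k)}{\|g_k+\lambda x^k\|^2}\Big\}.$$
To shrink by a constant factor, such a method must move by order $1/\lambda$ along $g_k$.

## 4 Convergence analysis

Let $d_k:=x^{k+1}-x^k$ and
$$Q_k:=\frac1\lambda\big(f(x^k;S_k)+\langle g_k,d_k\rangle\big)_++\frac{k+1}4\|d_k\|^2\ge0.$$
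The first part of our basic lemma is the usual model-based inequality (Davis & Drusvyatskiy, 2019; Schaipp et al., 2023, Lem. 6), summed with linear weights as in Lacoste-Julien et al. (2012). The second part is where truncation enters: we may replace $1/\lambda$ by any smaller weight, chosen anew at each iterate.

**Lemma 1.** *For every $u\in\operatorname{dom}r$,*
$$\frac{(K+1)(K+2)}4\|x^K-u\|^2+\sum_k(k+1)\big(Q_k+r(x^k)\big)\le r(u)+\sum_k(k+2)\Big(\frac{f(u;S_k)}\lambda+r(u)\Big).\tag{5}$$
*Moreover, for every finite $\mu\in[0,1/\lambda]$,*
$$Q_k\ge\mu f(x^k;S_k)-\frac{\mu^2\|g_k\|^2}{k+1}.\tag{6}$$

*Proof.* The objective in (3) is $\frac{k+3}2$-strongly convex, and the truncated model lies below $f(\cdot;S_k)$. Hence
$$Q_k+r(x^{k+1})+\tfrac{k+3}4\|x^{k+1}-u\|^2\le\tfrac1\lambda f(u;S_k)+r(u)+\tfrac{k+1}4\|x^k-u\|^2.$$
Multiply by $k+2$ and sum, so that the distances telescope. We have $\frac12\|x^0-u\|^2\le r(u)$. Also $\sum_k(k+2)r(x^{k+1})\ge\sum_k(k+1)r(x^k)$, since $r(x^0)=0\le r(x^K)$. This proves (5).

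For (6), note that $Q_k\ge\mu(f(x^k;S_k)+\langle g_k,d_k\rangle)+\frac{k+1}4\|d_k\|^2$ and minimize over $d_k$. ∎

We record two consequences of (5). Choosing $u=x^\star_\lambda$ and taking expectations gives
$$\frac{(K+1)(K+2)}4\,\mathbb E\|x^K-x_\lambda^\star\|^2+\sum_k(k+1)\,\mathbb E\big[Q_k-h_\lambda(x^k)\big]\le(K+1)v(\lambda).\tag{7}$$
Under Assumption 3, choosing $u=x^\dagger$ makes the right-hand side of (5) equal to $R(K+1)(K+2)/2$. So, on every sample path and for all $\lambda\ge0$,
$$\|x^K-x^\dagger\|^2\le2R,\qquad\sum_k(k+1)^2\|d_k\|^2\le2R(K+1)(K+2).\tag{8}$$

### 4.1 Uniform convergence

Our first theorem answers the question from the introduction. It is proved in Appendix A.1.

**Theorem 2.**

a) *If Assumption 3 holds, then almost surely*
$$\lim_{K\to\infty}\ \sup_{\lambda\ge0}\ \|x^K_\lambda-x^\star_\lambda\|=0.$$

b) *Let $r$ be real-valued and let the lower bounds be exact, that is, $\inf f(\cdot;s)=0$ for all $s$. If Assumption 3 fails, then almost surely $\sup_{\lambda>0}\|x^K_\lambda-x^\star_\lambda\|$ does not tend to zero.*

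**Remark 1.** By part a), $\lambda$ may be chosen after seeing the samples. Convergence on a grid of values would not suffice for this, because $\lambda\mapsto x^K_\lambda$ can be discontinuous.

### 4.2 Rates of convergence

For $\epsilon\ge0$ define, with $\sup\emptyset:=0$,
$$\Gamma_\lambda(\epsilon):=\sup\Big\{\frac{h_\lambda(x)^2}{f(x)^2}\,\mathbb E\|g(x;S)\|^2\ :\ h_\lambda(x)>\epsilon\Big\}.$$
On this set $f(x)>0$ and $h_\lambda(x)/f(x)\le1/\lambda$, by (2). The ratio $h_\lambda/f$ takes the place of $1/\lambda$ in the classical bound. For $\lambda>0$, the next result does not need interpolation.

**Proposition 3.** *For all $K\ge1$ and $\epsilon\ge0$,*
$$\mathbb E\|x^K_\lambda-x^\star_\lambda\|^2\le2\epsilon+\frac{4\big(v(\lambda)+\Gamma_\lambda(\epsilon)\big)}{K+2}.$$

*Proof.* We may assume $\Gamma_\lambda(\epsilon)<\infty$. If $h_\lambda(x^k)\le\epsilon$, use $Q_k\ge0$. Otherwise apply (6) with the $\mathcal F_k$-measurable weight $\mu=h_\lambda(x^k)/f(x^k)$. In both cases,
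$$\mathbb E[Q_k-h_\lambda(x^k)\mid\mathcal F_k]\ge-\epsilon-\frac{\Gamma_\lambda(\epsilon)}{k+1}.$$
So the first term of (7) is at most $(K+1)v(\lambda)+\frac{K(K+1)}2\epsilon+K\Gamma_\lambda(\epsilon)$. ∎

To obtain explicit rates, we describe a problem by a triple $(p,B,\omega)$.

**Assumption 4.** Assumption 3 holds, $p\in[1,2]$ and $B>0$. The function $\omega:[0,\infty)\to[0,\infty)$ is concave, non-decreasing and positive on $(0,\infty)$. Whenever $f(x)>0$,
$$\mathbb E\|g(x;S)\|^2\le B^2f(x)^{2-2/p},\qquad R-r(x)\le\omega\big(f(x)^{1/p}\big).$$

The first condition holds with $p=1$ for Lipschitz losses, and with $p=2$, $B^2=2L$ for $L$-smooth losses. Intermediate values of $p$ cover Hölder gradients.

The second is a source condition of the type used in inverse problems (Hofmann et al., 2019). It limits how much regularizer can be saved by accepting some loss, and it always holds with $\omega\equiv R$ if $R>0$. For $r=\frac12\|\cdot\|^2$, an error bound $\operatorname{dist}(x,\{f=0\})\le cf(x)^{\beta/p}$ with $\beta\in(0,1]$ gives $\omega(t)=c\|x^\dagger\|t^\beta$.

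The function $\omega(t)/t^2$ decreases continuously and strictly from $\infty$ to $0$. For real $T\ge1$ we can therefore define $\rho_T,\epsilon_T,\lambda_T>0$ by
$$T\rho_T^2=B^2\omega(\rho_T),\qquad\epsilon_T:=\omega(\rho_T),\qquad\lambda_T:=\rho_T^p/\epsilon_T.$$
The map $T\mapsto\lambda_T$ is continuous and non-increasing. The following theorem is proved in Appendix A.2.

**Theorem 4.** *Let Assumption 4 hold and let $K\ge1$.*

a) *For every $\lambda\ge0$, we have $\mathbb E\|x^K_\lambda-x^\star_\lambda\|^2\le14\,\epsilon_K$.*

b) *For every $T\ge1$ and $\lambda\ge\lambda_T$, we have $\mathbb E\|x^K_\lambda-x^\star_\lambda\|^2\le12\,T\epsilon_T/K$.*

c) *Let $\bar x^K_\lambda$ be the average of $x_\lambda^0,\dots,x_\lambda^{K-1}$ with weights proportional to $(k+1)^2$. For $\lambda\le\frac45\lambda_K$, we have $\mathbb E f(\bar x^K_\lambda)\le96\,\rho_K^p$.*

**Remark 2.** The bound follows the curve $\epsilon_K$ until the time $T$ at which $\lambda_T=\lambda$, and then decays like $1/K$. For $\omega(t)=Mt^\beta$,
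$$\epsilon_K\propto K^{-\beta/(2-\beta)},\qquad\rho_K^p\propto K^{-p/(2-\beta)}.$$
At $\beta=1$, the squared distance is at most $14B^2M^2/K$ for every $\lambda$. The loss in c) is then $\mathcal O(K^{-p})$, the square of the usual $\mathcal O(K^{-p/2})$ guarantee for `SPS`.

Proposition 3 is also useful when zero loss is approached but not attained.

**Corollary 5 (logistic regression).** *Let $f(x;i)=\ln(1+e^{-\langle a_i,x\rangle})$ with $i$ uniform on $\{1,\dots,N\}$, and let $r=\frac12\|\cdot\|^2$. Suppose that $\|a_i\|\le1$ and $\langle a_i,u\rangle\ge\zeta>0$ for all $i$ and some unit vector $u$. Then, for $\lambda\in(0,1]$,*
$$\mathbb E\|x^K_\lambda-x^\star_\lambda\|^2\le\frac{8N}{K+2}\Big(1+\frac{\ln^2(1/\lambda)}{2\zeta^2}\Big)^2.$$

*Proof.* At $x=\zeta^{-1}\ln(1/\lambda)u$ we have $f(x)\le\lambda$, so $v(\lambda)\le1+\ln^2(1/\lambda)/(2\zeta^2)$. Since $\|g(x;i)\|\le f(x;i)$, we have $\mathbb E\|g(x;S)\|^2\le Nf(x)^2$. Hence $\Gamma_\lambda(0)\le Nv(\lambda)^2$, and Proposition 3 applies. ∎

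### 4.3 Lower bounds

No method can improve on Theorem 4 by more than a constant, even with unlimited computation. The proofs for this section are in Appendices A.3 and A.4.

**Theorem 6.** *Fix $(p,B,\omega)$, an integer $K\ge1$, a real $T\in[1,K]$ and $\lambda\in[0,\lambda_T]$. Let $r=\frac12\|\cdot\|^2$ on $\mathbb R^{2K+1}$. For every, possibly randomized, estimator $\hat x$ that observes $K$ sampled loss functions in full, there is a problem satisfying Assumption 4 with*
$$\mathbb E\|\hat x-x^\star_\lambda\|^2\ge\frac{T\epsilon_T}{3600\,K}.$$
*There is also such a problem with $\mathbb Ef(\hat x)\ge\rho_K^p/648$.*

For $\lambda\le\lambda_K$, take $T=K$. For $\lambda\in[\lambda_K,\lambda_1]$, take $T$ with $\lambda_T=\lambda$. Together with Theorem 4, this shows that `ProxSPS` is minimax optimal for every $K$ and every $\lambda\in[0,\lambda_1]$.

The next theorem shows that tuning (4) cannot reproduce this behaviour.

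**Theorem 7.** *On $\mathbb R^2$, let $r=\frac12\|\cdot\|^2$, $x^0=0$ and $0<\lambda<\frac12$. Consider the single loss*
$$f(x)=\max\{|x_1-1|,\ 2|x_1-1|-x_2\},$$
*and let $g_k$ be the gradient of any of its four affine pieces that is active at $x^k$. Then $x_\lambda^\star=(1,0)$, and:*

a) *`ProxSPS` satisfies $\|x^K-x^\star_\lambda\|^2\le22/(K+2)$.*

b) *For arbitrary $\gamma_k\in[0,1/\lambda]$, iteration (4) satisfies $\|x^K-x^\star_\lambda\|\ge\frac16(1-2\lambda)^K$. This includes proximal `SGD` with arbitrary step sizes.*

c) *For arbitrary $\alpha_k>0$, `SPS` satisfies $\|x^K-x^\star_\lambda\|\ge\frac16$ for all $K\le1/(100\lambda^2)$.*

### 4.4 Comparison to existing theory

For bounded subgradients, Corollary 5 of Schaipp et al. (2023) gives a squared distance of order $B^2/(\lambda^2K)$. This agrees with Theorem 4b) for $p=1$, where $T\epsilon_T=B^2/\lambda_T^2$. Theorem 4a) shows that the deterioration stops at $\lambda_K$. Their smooth theory requires $\alpha_k<1/L$, whereas our step sizes exceed $1/L$ for about $2L/\lambda$ iterations. On the other hand, their results do not assume interpolation.

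The closest results at $\lambda=0$ concern problems with linear structure.

- Griebel & Oswald (2018) combine random corrections with shrinkage by $1-\frac1{k+2}$. They obtain squared error $\mathcal O(1/K)$ under a smoothness condition on the solution. Their method is a close relative of (3) at $\lambda=0$.
- Fercoq et al. (2019) treat almost sure linear inclusions with a square-integrable multiplier. For a deterministic strongly convex objective, this is the case $p=2$ with linear $\omega$. Their method uses a bound on the matrices, and their rates contain a logarithm.
- Kahalé (2026) obtains fast rates, including $K^{-2}\log^2K$, and lower bounds for noiseless least squares with initial regularization.

Kassing et al. (2025) allow general smooth losses and persistent noise, but tune two schedules to the problem. We know of no earlier result giving uniform convergence along the path, or optimality jointly in $\lambda$ and $K$, for a Polyak-type method.

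For regularized logistic regression on separable data, Wu et al. (2025) show that gradient descent with a large constant step needs $\tilde{\mathcal O}(\lambda^{-1/2})$ iterations. Corollary 5 is polylogarithmic in $1/\lambda$, although its convergence in $K$ is only sublinear. Loss-dependent step sizes were used for the unregularized problem by Axiotis & Sviridenko (2023).

## 5 Conclusion

Truncating the loss while keeping the regularizer exact turns $1/\lambda$ into the weight of a half-space penalty. Under interpolation, this makes `ProxSPS` uniformly accurate along the regularization path, with optimal rates and no tuning. Our rates bound the expected error at each $\lambda$; we do not know whether they persist with the supremum over $\lambda$ inside the expectation. Regularizers that are not strongly convex, such as the $\ell_1$-norm, also remain open.

## References

- H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.
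- K. Axiotis and M. Sviridenko. Gradient descent converges linearly for logistic regression on separable data. *ICML*, 2023.
- D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. *J. Optim. Theory Appl.*, 1973.
- D. Bertsekas. Incremental proximal methods for large scale convex optimization. *Math. Program.*, 2011.
- V. Colao and K. R. Foglia. On the convergence of HalpernSGD. arXiv:2601.18906, 2026.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- O. Fercoq, A. Alacaoglu, I. Necoara and V. Cevher. Almost surely constrained convex optimization. *ICML*, 2019.
- M. Griebel and P. Oswald. Stochastic subspace correction in Hilbert space. *Constr. Approx.*, 2018.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.
- B. Hofmann, S. Kindermann and P. Mathé. Penalty-based smoothness conditions in convex variational regularization. *J. Inverse Ill-Posed Probl.*, 2019.
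- N. Kahalé. Stochastic gradient descent with initial regularization. arXiv:2608.22953, 2026.
- S. Kassing, S. Weissmann and L. Döring. Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434, 2025.
- S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- N. Loizou, S. Vaswani, I. Laradji and S. Lacoste-Julien. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. *AISTATS*, 2021.
- A. Nedić. Random algorithms for convex minimization problems. *Math. Program.*, 2011.
- F. Schaipp, R. M. Gower and M. Ulbrich. A stochastic proximal Polyak step size. *TMLR*, 2023.
- F. Schaipp, R. M. Gower and A. Taylor. Step-size stability in stochastic optimization: a theoretical perspective. *ICML*, 2026.
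- P. Tarrès and Y. Yao. Online learning as stochastic approximation of regularization paths. *IEEE Trans. Inform. Theory*, 2014.
- J. Wu, P. Marion and P. Bartlett. Large stepsizes accelerate gradient descent for regularized logistic regression. *NeurIPS*, 2025.
- I. Yamada and N. Ogura. Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. *Numer. Funct. Anal. Optim.*, 2004.

## A Missing Proofs

### A.1 Proof of Theorem 2

**Proof of a).** For $\mu\in[0,\infty)$ let $V(\mu):=\min_x\mu f(x)+r(x)$, with minimizer $z_\mu$. Put $V(\infty):=R$ and $z_\infty:=x^\dagger$, so that $v(\lambda)=V(1/\lambda)$.

The function $V$ is non-decreasing and concave, and $0\le V(\mu)\le\min\{\mu f(x^0),R\}$. So it is continuous on $[0,\infty)$. It is also continuous at $\infty$. Indeed, $r(z_\mu)\le R$ and $f(z_\mu)\le R/\mu$, so as $\mu\to\infty$ the points $z_\mu$ have a cluster point $z$ with $f(z)=0$. Lower semicontinuity gives $\lim V(\mu)\ge r(z)\ge R$.

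We claim that for each fixed finite $\mu\ge0$, almost surely,
$$\liminf_{K\to\infty}\ \inf_{\lambda:\,1/\lambda\ge\mu}\ \frac2{K^2}\sum_k(k+1)\big(Q_k+r(x^k)\big)\ge V(\mu).\tag{9}$$

Write $z=z_\mu$. By optimality and Section 2.3, there is an integrable selection $w(s)\in\partial f(z;s)$ with $-\mu\,\mathbb E[w(S)]\in\partial r(z)$. Let $\xi_k:=\mu(w(S_k)-\mathbb E[w(S)])$. The two subgradient inequalities give
$$\mu f(x^k;S_k)+r(x^k)\ge\mu f(z;S_k)+r(z)+\langle\xi_k,x^k-z\rangle.$$
By (8), all iterates lie in a fixed ball. Lemma 8 therefore gives an integrable $G$ with $\|g_k\|\le G(S_k)$ for all $\lambda$. With $y_k:=(k+1)(x^k-z)$, inequality (6) yields
$$\sum_k(k+1)\big(Q_k+r(x^k)\big)\ge\sum_k(k+1)\big(\mu f(z;S_k)+r(z)\big)-\mu^2\sum_kG(S_k)^2+\sum_k\langle\xi_k,y_k\rangle.$$
The first two terms on the right do not depend on $\lambda$. By Lemma 9(i), together they equal $V(\mu)K^2/2+o(K^2)$.

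For the third term, note that $y_{k+1}-y_k=(k+1)d_k+x^{k+1}-z$. By (8), the sequence $(y_k)$ satisfies the conditions of Lemma 9(ii) with a constant $M$ independent of $K$ and $\lambda$. So this term is $o(K^2)$ uniformly in $\lambda$, which proves (9).

Now fix $\epsilon>0$ and choose $0=\mu_0<\dots<\mu_J<\mu_{J+1}=\infty$ with $V(\mu_{j+1})-V(\mu_j)\le\epsilon$. Let $I_j:=\{\lambda\ge0:\mu_j\le1/\lambda\le\mu_{j+1}\}$ and $u_j:=z_{\mu_{j+1}}$. For $\lambda\in I_j$,
$$f(u_j;S_k)/\lambda+r(u_j)\le\mu_{j+1}f(u_j;S_k)+r(u_j).$$
The variables on the right are i.i.d. with mean $V(\mu_{j+1})$ and do not depend on $\lambda$. Apply (5) with $u=u_j$, and use Lemma 9(i) together with (9) for $\mu=\mu_j$. Almost surely,
$$\limsup_{K\to\infty}\ \sup_{\lambda\in I_j}\|x^K_\lambda-u_j\|^2\le2\epsilon.$$
For $\lambda\in I_j$, strong convexity also gives
$$\tfrac12\|u_j-x^\star_\lambda\|^2\le f(u_j)/\lambda+r(u_j)-v(\lambda)\le V(\mu_{j+1})-V(\mu_j)\le\epsilon.$$
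The finitely many sets $I_j$ cover $[0,\infty)$. Hence $\limsup_K\sup_\lambda\|x_\lambda^K-x^\star_\lambda\|\le2\sqrt{2\epsilon}$ almost surely. Let $\epsilon\to0$ along a sequence.

**Proof of b).** Fix a sample path. We first show by induction that, for each $k$, both $x^k_\lambda$ and $Q_k$ are bounded over $\lambda>0$.

Suppose that all $x^k_\lambda$ lie in a compact set $D$, and let $F:=f(\cdot;S_k)$. There is a point $u$ with $F(u)\le\frac12\min_DF$: take a minimizer over $D$ if this minimum is zero, and use $\inf F=0$ otherwise. Convexity gives $F(x^k)\le2\|g_k\|\,\|x^k-u\|$.

Set $y:=x^k-F(x^k)g_k/\|g_k\|^2$ if $F(x^k)>0$, and $y:=x^k$ otherwise. The truncated model vanishes at $y$, and $\|y-x^k\|\le2\|x^k-u\|$. Comparing with $y$ in (3) gives
$$Q_k+r(x^{k+1})\le r(y)+(k+1)\|x^k-u\|^2.$$
The right-hand side is bounded in $\lambda$, because $r$ is continuous. Since $r$ is coercive, the induction is complete.

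Let $\delta_k:=\sup_{\lambda>0}\|x^k_\lambda-x^\star_\lambda\|$. If the regularization path is unbounded, then $\delta_k=\infty$ for all $k$ and we are done. Otherwise, $x^\star_\lambda\to\bar x$ along a deterministic sequence $\lambda\to0$. We have $f(\bar x)>0$, since Assumption 3 fails.

Let $G$ be given by Lemma 8 for the unit ball around $\bar x$. If $\delta_k<1$, then $x^k_\lambda$ eventually lies in this ball along the sequence, and
$$f(\bar x;S_k)\le\lambda Q_k+G(S_k)\big(\|d_k\|+\|x^k_\lambda-\bar x\|\big).$$
Passing to the limit gives $f(\bar x;S_k)\le G(S_k)(2\delta_k+\delta_{k+1})$.

For some $c>0$, the event $f(\bar x;S)>cG(S)$ has positive probability. Almost surely it occurs for infinitely many $S_k$, and this rules out $\delta_k\to0$. ∎

### A.2 Proof of Theorem 4

Write $t(x):=f(x)^{1/p}$. Concavity and monotonicity of $\omega$, and the definition of $\rho_T$, give
$$\epsilon_T\min\{1,t/\rho_T\}\le\omega(t)\le\epsilon_T\max\{1,t/\rho_T\},\qquad B^2\epsilon_T^2/\rho_T^2=T\epsilon_T.\tag{10}$$

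We first show that
$$R\le2T\epsilon_T\qquad\text{for all }T\ge1.\tag{11}$$
We may assume $R>\epsilon_T$. Then $f(x^0)>0$ and $R\le\omega(t(x^0))$, so (10) gives $R\le\epsilon_Tt(x^0)/\rho_T$. By convexity,
$$t(x^0)^p\le\mathbb E\|g(x^0;S)\|\,\|x^0-x^\dagger\|\le B\,t(x^0)^{p-1}\sqrt{2R}.$$
Hence $t(x^0)\le B\sqrt{2R}$ and $R\le\sqrt{2RT\epsilon_T}$, which is (11).

If $h_\lambda(x)>0$, then (2) and Assumption 4 give, with $t=t(x)>0$,
$$h_\lambda(x)\le\min\{\omega(t),\,t^p/\lambda\},\qquad\frac{h_\lambda(x)^2}{f(x)^2}\,\mathbb E\|g(x;S)\|^2\le B^2\frac{h_\lambda(x)^2}{t^2}.$$

**Proof of a).** If $h_\lambda(x)>\epsilon_K$, then $h_\lambda(x)/t\le\epsilon_K/\rho_K$ by (10). So $\Gamma_\lambda(\epsilon_K)\le K\epsilon_K$. Proposition 3 and (11) bound the error by $2\epsilon_K+12\epsilon_K$.

**Proof of b).** For $t\ge\rho_T$ we have $\omega(t)/t\le\epsilon_T/\rho_T$. For $t\le\rho_T$ we have $t^{p-1}/\lambda\le\rho_T^{p-1}/\lambda_T=\epsilon_T/\rho_T$. So $\Gamma_\lambda(0)\le T\epsilon_T$, and we conclude with Proposition 3 and (11).

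**Proof of c).** Let $\chi_k:=t(x^k)/\rho_K$ and $q:=(k+1)/K\in(0,1]$. We claim that
$$\mathbb E[Q_k-h_\lambda(x^k)\mid\mathcal F_k]\ge\epsilon_K\Big(\frac q8\chi_k^p-\frac2q\Big).\tag{12}$$
If $\chi_k<1$, the left-hand side is at least $-\epsilon_K$, and (12) holds.

If $\chi_k\ge1$, let $\nu:=\chi_k^{1-p}+q/4\le5/4$. The weight $\mu=\nu/\lambda_K$ is admissible in (6). Using (10), $(a+b)^2\le2a^2+2b^2$ and $\chi_k^{2p-2}\le\chi_k^p$, we get
$$\frac{\mathbb E[Q_k\mid\mathcal F_k]}{\epsilon_K}\ge\nu\chi_k^p-\frac{\nu^2\chi_k^{2p-2}}q\ge\chi_k+\frac q4\chi_k^p-\frac2q-\frac q8\chi_k^p.$$
Since $h_\lambda(x^k)\le\epsilon_K\chi_k$, this proves (12).

Inserting (12) into (7) and using (11) gives
$$\frac1{8K}\sum_k(k+1)^2\,\mathbb E[\chi_k^p]\le2K^2+2K(K+1)=2K(2K+1).$$
Since $\sum_k(k+1)^2=K(K+1)(2K+1)/6$, Jensen's inequality yields $\mathbb Ef(\bar x^K_\lambda)\le96\rho_K^p$. ∎

### A.3 Proof of Theorem 6

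We use the standard device of hiding random signs in coordinates that are not sampled. Let $e_0,\dots,e_{2K}$ be the standard basis and $\sigma\in\{\pm1\}^{2K}$. Set
$$A:=\frac B3,\quad m:=\frac1{2T},\quad c:=\sqrt{m-\frac1{2K}},\quad\theta:=\frac{A\epsilon_T}{\rho_T}=\frac{\sqrt{T\epsilon_T}}3,\quad a_i:=ce_0+\sigma_ie_i.$$
Note that $Am\theta=\rho_T/18$. For $i$ uniform on $\{1,\dots,2K\}$, define
$$f(x;i):=A^p\,|\langle a_i,x\rangle-m\theta|^p.$$

**The solutions.** Let $u:=\frac1{2K}\sum_ia_i$, so that $\langle a_i,u\rangle=\|u\|^2=m$. Jensen's inequality gives $f(x)\ge A^p|\langle u,x\rangle-m\theta|^p$, with equality on the line $\mathbb Ru$. Projecting onto this line increases neither $f$ nor $r$. Hence $x^\dagger=\theta u$ and $x^\star_\lambda=\theta_\lambda u$, where for $\lambda>0$ the number $\theta_\lambda$ minimizes
$$b\mapsto\lambda^{-1}(Am|\theta-b|)^p+mb^2/2.$$
For $\lambda\le\lambda_T$, the derivative at $b=\theta/10$ is
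$$m\Big(\frac\theta{10}-\frac{pA}\lambda\Big(\frac{\rho_T}{20}\Big)^{p-1}\Big)\le m\theta\Big(\frac1{10}-p\,20^{1-p}\Big)\le0.$$
So $\theta_\lambda\ge\theta/10$ for all $\lambda\in[0,\lambda_T]$.

**Assumption 4.** Since $\|a_i\|^2\le3/2$, we have $pA\|a_i\|\le B$. Thus $\|g(x;i)\|\le Bf(x;i)^{1-1/p}$, read as $B$ for $p=1$. Jensen's inequality gives the first condition.

For the second, we have $R=m\theta^2/2=\epsilon_T/36$ and
$$R-r(x)\le\langle x^\dagger,x^\dagger-x\rangle=\theta\big(m\theta-\langle u,x\rangle\big)\le\epsilon_Tf(x)^{1/p}/\rho_T.$$
Together with $R-r(x)\le R$, the lower bound in (10) gives $R-r(x)\le\omega(f(x)^{1/p})$.

**The error.** Draw $\sigma$ uniformly. At least $K$ indices are not sampled, and their signs remain uniform given the observations and $\hat x$. For $i\ge1$, coordinate $i$ of $x^\star_\lambda$ is $\sigma_i\theta_\lambda/(2K)$. Therefore
$$\mathbb E\|\hat x-x^\star_\lambda\|^2\ge K\Big(\frac\theta{20K}\Big)^2=\frac{T\epsilon_T}{3600K}.$$

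For the loss, take $T=K$, so that $c=0$. For an unsampled index $i$, Jensen's inequality shows that the average of $f(\hat x;i)$ over $\sigma_i$ is at least $(Am\theta)^p$. Hence $\mathbb Ef(\hat x)\ge\frac12(\rho_K/18)^p\ge\rho_K^p/648$.

Each bound holds on average over $\sigma$, and therefore for some $\sigma$. ∎

### A.4 Proof of Theorem 7

**Proof of a).** Let $e_1=(1,0)$. We have $f(e_1)=0$ and $\frac12-r(x)\le1-x_1\le f(x)$. So $x^\star_\lambda=e_1$, $v(\lambda)=\frac12$ and $h_\lambda\le f$. The possible gradients are $(\pm1,0)$ and $(\pm2,-1)$, so $\Gamma_\lambda(0)\le5$. Now apply Proposition 3.

**Proof of b).** With $z^k:=x^k-e_1$, iteration (4) reads
$$z^{k+1}=(1-\gamma_k\lambda)z^k-\gamma_k(g_k+\lambda e_1).\tag{13}$$
The second coordinate of $g_k$ is never positive, so $z^k_2\ge0$ for all $k$. Define
$$W_k:=\max\big\{\langle w,z^k\rangle: w\in\{(1,2),(-1,2),(0,3)\}\big\}.$$
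Then $W_0=1$ and $\|z^k\|\le W_k\le3\|z^k\|$. Some maximizing $w$ is always orthogonal to $g_k$:

- If $g_k=(2\sigma,-1)$ with $\sigma=\pm1$, then $\sigma z^k_1=|z^k_1|\ge z^k_2$. Take $w=(\sigma,2)$.
- If $g_k=(\sigma,0)$, then $\sigma z_1^k=|z_1^k|\le z^k_2$. Take $w=(0,3)$.

Pairing (13) with this $w$ gives
$$W_{k+1}\ge(1-\gamma_k\lambda)W_k-\gamma_k\lambda.\tag{14}$$
Since $\|g_k+\lambda e_1\|\ge1-\lambda$, relations (13) and (14) also give
$$(1-\lambda)\gamma_k\le(1-\gamma_k\lambda)W_k+W_{k+1}\le2W_{k+1}+\gamma_k\lambda.$$
Thus $\gamma_k\lambda\le cW_{k+1}$ with $c:=2\lambda/(1-2\lambda)$. Substituting into (14) yields $W_k\le W_{k+1}(1+c(W_k+1))$. By induction all $W_k$ are positive, and
$$1+1/W_{k+1}\le(1+c)(1+1/W_k).$$
Since $1+c=(1-2\lambda)^{-1}$, we obtain $W_K\ge\frac12(1-2\lambda)^K$, and b) follows.

**Proof of c).** The first coordinate of $g_k$ has modulus at least one, and its product with $z_1^k$ is non-negative. Hence $\|g_k+\lambda x^k\|\ge1-\lambda\ge\frac12\ge\lambda$. Strong convexity and $\min\psi_\lambda=\lambda/2$ give
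$$\psi_\lambda(x^k)\le\frac\lambda2+\frac{\|g_k+\lambda x^k\|^2}{2\lambda}\le\frac{\|g_k+\lambda x^k\|^2}\lambda.$$
The `SPS` step therefore satisfies $\gamma_k\le1/\lambda$, so (14) applies. It also satisfies $\gamma_k\le4\psi_\lambda(x^k)$. By convexity,
$$\|z^{k+1}\|^2\le\|z^k\|^2-2\gamma_k\big(\psi_\lambda(x^k)-\tfrac\lambda2\big)+\gamma_k\psi_\lambda(x^k)\le\|z^k\|^2-\tfrac14\gamma_k^2+\lambda\gamma_k.$$
Let $\Sigma:=\sum_k\gamma_k$. Summing and applying the Cauchy–Schwarz inequality gives $\Sigma^2/(4K)\le1+\lambda\Sigma$, so $\Sigma\le4\lambda K+2\sqrt K$. For $K\le1/(100\lambda^2)$ this gives $\lambda\Sigma\le\frac14$. By (14),
$$W_K+1\ge2\prod_k(1-\gamma_k\lambda)\ge2(1-\lambda\Sigma)\ge\tfrac32.$$
Hence $\|z^K\|\ge W_K/3\ge\frac16$. ∎

## B Auxiliary Lemmas

**Lemma 8.** *For every bounded $D\subset\mathbb R^n$ there is a finite, integrable $G$ such that $\|w\|\le G(s)$ for all $x\in D$ and $w\in\partial f(x;s)$.*

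*Proof.* Take a cube containing all points within distance one of $D$. Let $G(s)$ be the maximum of $f(\cdot;s)$ over its vertices. For $w\ne0$, convexity and non-negativity give $\|w\|\le f(x+w/\|w\|;s)-f(x;s)\le G(s)$. ∎

**Lemma 9.** *Let $\xi_0,\xi_1,\dots$ be i.i.d. integrable random vectors. The following hold almost surely.*

(i) *$\frac2{K^2}\sum_k(k+1)\xi_k\to\mathbb E\xi_0$, and the same is true with weights $k+2$. Moreover, $\sum_k\|\xi_k\|^2=o(K^2)$.*

(ii) *Let $\mathbb E\xi_0=0$ and $M>0$. Then $\sum_k\langle\xi_k,y_k\rangle=o(K^2)$ uniformly over all $y_0,\dots,y_{K-1}$ with*
$$\max_k\|y_k\|\le MK,\qquad\sum_{k=0}^{K-2}\|y_{k+1}-y_k\|^2\le M^2K^2.$$

*Proof.* (i) The limits follow from the strong law of large numbers and summation by parts. The strong law also gives $\max_{k<K}\|\xi_k\|=o(K)$ and $\sum_k\|\xi_k\|=\mathcal O(K)$. Their product bounds $\sum_k\|\xi_k\|^2$.

(ii) Fix $b\in\mathbb N$, split the indices into consecutive blocks of length $b$, and let $k':=b\lfloor k/b\rfloor$. The Cauchy–Schwarz inequality gives $\sum_k\|y_k-y_{k'}\|^2\le b^2M^2K^2$. By (i),
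$$\Big|\sum_k\langle\xi_k,y_k-y_{k'}\rangle\Big|\le bMK\Big(\sum_k\|\xi_k\|^2\Big)^{1/2}=o(K^2).$$
Further,
$$\Big|\sum_k\langle\xi_k,y_{k'}\rangle\Big|\le MK\sum_{\text{blocks }I}\Big\|\sum_{k\in I}\xi_k\Big\|.$$
Neither bound depends on $(y_k)$. An incomplete last block contributes $o(K^2)$. Applying the strong law to the complete blocks gives
$$\limsup_{K\to\infty}\ \sup_{(y_k)}\ \frac1{K^2}\Big|\sum_k\langle\xi_k,y_k\rangle\Big|\le M\,\mathbb E\Big\|\frac1b\sum_{j=0}^{b-1}\xi_j\Big\|.$$
The right-hand side tends to zero as $b\to\infty$, by the law of large numbers in $L^1$. ∎
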